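# Universality and Cubic Growth at the Optimal Vertex of Planted Random Linear Programs

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the quadratic penalty method before it identifies an optimal basis, and the geometry that governs it there. The linear programs have proportional dimensions, i.i.d. standardized sub-Gaussian coefficients, and a planted solution whose nonzero components have a density that is positive at zero. We treat distances $\rho$ from the dual optimal vertex that are large compared with $1/n$ and smaller than every negative power of $\log n$. At such a distance the best dual feasible point is suboptimal by an amount of order $n\rho^3$. A Gaussian perturbation of the right-hand side of relative size $\varepsilon$ moves the vertex by a constant times $\varepsilon^{2/3}$, and the dual estimate of the penalty method with parameter $t$ errs by a constant times $t^{2/3}$. We compute both constants, and the number of basic columns that the perturbation exchanges. None of them depends on the distribution of the coefficients.

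*Key Words:* Quadratic Penalty Functions. Random Linear Programs. Sensitivity Analysis. Error Bounds. Universality.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with columns $a_j$. Our subject is the pair of problems

$$[\mathbf P]\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

$$[\mathbf D]\qquad \text{maximize } -b^Ty\quad\text{subject to } y\in Y\equiv\{y: A^Ty+c\ge0\},$$

together with the penalty function

$$F(x,t)=tc^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|x_-\|^2, \tag{1}$$

where $x_\pm=\max(\pm x,0)$. A minimizer $x_t$ yields the dual feasible point $y_t=(Ax_t-b)/t$. Pınar [12] proved that the binary vector marking the negative components of $x_t$ is constant below a threshold $t_0$, and that one such minimizer then determines the optimal set. This says nothing about the accuracy of $x_t$ and $y_t$ for $t>t_0$. Error bounds and sensitivity estimates based on Hoffman's theorem [9] are linear, but their constants deteriorate with the dimension.

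We determine what happens above the threshold in the planted model of Todd [19], with the sub-Gaussian coefficients admitted by Xiong [21]. The following assumptions hold throughout.

- The entries of $A$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1, and $m/(n-m)\to\omega\in(0,\infty)$.
- With $B=\{1,\dots,m\}$ and $N=\{m+1,\dots,n\}$, we have $b=Ax^*$ and $c=u^*$, where $x^*_N=0$ and $u^*_B=0$.
- The components of $x^*_B$ and $u^*_N$ are i.i.d., positive, sub-Gaussian and independent of $A$. They have second moment $\mu$ and a fixed bounded density $f$ with $f(0+)=f_0>0$.

Thus $x^*$ and $y^*=0$ are optimal. We consider distances $\rho=\rho_n$ such that

$$n\rho\to\infty,\qquad \rho(\log n)^p\to0\ \text{ for every fixed } p. \tag{2}$$

Put

$$\nu=\frac1{3\sqrt{2\pi}},\qquad \gamma=\Big(\frac{\mu}{2\nu f_0}\Big)^{1/3},\qquad \Gamma=\frac{\nu f_0(n-m)}{\omega}.$$

With probability tending to one, the following hold in the range (2).

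1. The least value of $b^Ty$ over feasible points with $\|y\|\ge\rho$ lies asymptotically between $\Gamma\rho^3/4$ and $\Gamma\rho^3$ (Theorem 2).
2. A Gaussian perturbation of $b$ of relative size $\varepsilon$ moves the dual solution a distance asymptotic to $\rho=\gamma\omega\varepsilon^{2/3}$. It exchanges about $f_0(n-m)\rho/\sqrt{2\pi}$ basic columns (Theorems 1 and 3).
3. The error $\|y_t\|$ is asymptotic to $\rho=\gamma(\omega t)^{2/3}$ (Theorem 1).

If the entries of $A$ are symmetric, the error in a basic component of the minimizer nearest to $x^*$ is asymptotically normal (Theorem 4). The lower end of (2) is best possible, because $t_0$ has order $n^{-3/2}$ (Theorem 5).

Exactness of quadratic regularization goes back to Mangasarian and Meyer [10]. González-Sanz and Nutz [6] give a deterministic formula for its threshold. Optimal values of random linear programs are studied in [1, 3, 16]. Aldous and Percus [2] proposed a cubic growth law for near-optimal matchings and tours. Ramezanali, Mitra and Sengupta [13] found the exponent $2/3$, by the non-rigorous cavity method, for the response to noise at the phase transition of basis pursuit.

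Universality theorems for random convex programs include [8, 11, 22]. They compare objectives on a macroscopic scale. Here the differences in objective have order $n\rho^3$, which can be barely larger than $n^{-2}$. We reach this accuracy by projecting out most of the basic columns and making only the other columns Gaussian. Tao and Vu [17] used such a projection for the least singular value. In a linear program the columns projected out carry inequalities which may become slack, and much of our work goes into controlling them.

## 2 Reduction to the Nearly Degenerate Columns

Constants $C,c_0>0$ may change from line to line but do not depend on $n$. "W.h.p." means with probability tending to one. For random quantities, $o(\cdot)$, $O(\cdot)$ and $\sim$ are meant in probability.

### 2.1 The Scaled Dual Problem

*Lemma 1: The point $y_t$ is the unique minimizer over $Y$ of*

$$D(y)=b^Ty+t(Ac)^Ty+\tfrac t2\big(\|y\|^2+\|A^Ty\|^2\big). \tag{3}$$

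*Moreover, $A^Ty_t+c=(x_t)_-/t$ and $\nabla D(y_t)=A(x_t)_+$.*

*Proof:* The first identity is the stationarity condition for $F$. It gives $\nabla D(y_t)=b+ty_t+A(x_t)_-=A(x_t)_+$. Together these are the optimality conditions for the strictly convex function $D$, with multiplier $(x_t)_+$. ■

We treat two cases together, always assuming (2).

*Case 1:* $D$ is given by (3), and $\rho=\gamma(\omega t)^{2/3}$.

*Case 2:* $D(y)=(b+\varepsilon\sqrt{m\mu}\,g)^Ty$, where $g$ is an independent standard normal vector, and $\rho=\gamma\omega\varepsilon^{2/3}$. Since $\|b\|\sim m\sqrt\mu$, the perturbation has relative size $\varepsilon$.

Define

$$k=f_0(n-m)\rho,\quad L=\log k,\quad \bar x=x^*/\rho,\quad \bar u=u^*/\rho,\quad \xi_j=\bar x_j+\bar u_j .$$

By Chernoff's inequality,

$$\#\{j\in B:\xi_j\le s\}\sim\omega ks,\qquad \#\{j\in N:\xi_j\le s\}\sim ks \tag{4}$$

for fixed $s>0$ and for $s=L$ and $s=L^{30}$. Applying it at dyadic values of $s$ gives, w.h.p.,

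$$\#\{j:\xi_j\le s\}\le Cks\quad\text{for all } s\ge1. \tag{5}$$

Also $\|u^*\|^2\sim(n-m)\mu$, and $\max_j u_j^*\le C\sqrt{\log n}$ w.h.p. Unless stated otherwise, we condition on planted values with these properties.

The *nearly degenerate* indices form the set $J=\{j:\xi_j\le L\}$. Let

$$K=|J\cap B|\sim\omega kL,\qquad B_1=B\setminus J,\qquad N_1=N\setminus J .$$

Put $z=t\sum_{j\in N_1}\xi_ja_j$ in Case 1 and $z=\varepsilon\sqrt{m\mu}\,g/\rho$ in Case 2. In both cases $z$ is independent of the columns in $B\cup J$. Its coordinates are i.i.d. with variance

$$\sigma^2\sim 2\nu k/\omega^2. \tag{6}$$

In the variable $w=y/\rho$ the feasible set is $\Omega=\{w:A^Tw+\bar u\ge0\}$. For $\lambda\ge0$ let

$$E_\lambda(w)=\bar x^TA^Tw+\lambda z^Tw .$$

Then

$$D(\rho w)/\rho^2=E_1(w)+o(k)\quad\text{uniformly for }\|w\|\le4. \tag{7}$$

Indeed, there is no error in Case 2. In Case 1 we have $t=O(\rho^{3/2})$ and $\|A\|=O(\sqrt n)$. The quadratic term is therefore $O(tn)=O(k\sqrt\rho)$, and the omitted linear term is $O(tL\sqrt{Kn})=O(k\rho L^{3/2})$.

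### 2.2 Results Used

Call a random vector *standard* if its coordinates are independent, with mean 0, variance 1 and uniformly bounded sub-Gaussian norms. The columns $a_j$ and the vector $z/\sigma$ are standard. For bounded $T\subset\Re^m$ write $\mathfrak g(T)=\mathbb E\sup_{w\in T}|g^Tw|$.

(T1) [14] For $1\le d\le c_0m$, the distance from a column of $A$ to the span of $m-d$ other specified columns is below $s\sqrt d$ with probability at most $(Cs)^d+e^{-c_0m}$. The least singular value of $A_B$ is below $s/\sqrt m$ with probability at most $Cs+e^{-c_0m}$.

(T2) (Hanson–Wright; see [20].) If $h$ is standard and $Q$ is fixed, then

$$\mathbb P(|h^TQh-\operatorname{tr}Q|>s)\le2\exp\big(-c_0\min(s^2/\|Q\|_F^2,\ s/\|Q\|)\big).$$

(T3) (Matrix deviation and Sudakov inequalities; see [20].) For a fixed bounded set $T$ and a fixed index set $I$,

$$\mathbb E\sup_{w\in T}\|A_I^Tw\|\le\sqrt{|I|}\,\sup_{w\in T}\|w\|+C\mathfrak g(T).$$

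The set $T$ is covered by $\exp(C\mathfrak g(T)^2/\delta^2)$ closed balls of diameter $\delta$.

(T4) [7, 18] Let $G$, $Z$, $h$ be independent with standard normal entries. For $w$ and $p$ in compact sets and continuous $\psi$, put

$$V=\min_w\max_p\{p^TG^Tw+\psi(w,p)\},$$

$$V'=\min_w\max_p\{\|w\|Z^Tp+\|p\|h^Tw+\psi(w,p)\}.$$

Then $\mathbb P(V<s)\le2\mathbb P(V'\le s)$, also when $\psi$ contains further minimizing variables ranging over a compact set. If the sets are convex and $\psi$ is convex-concave, then $\mathbb P(V>s)\le2\mathbb P(V'\ge s)$ as well.

### 2.3 The Remaining Basic Columns

Let $\Pi$ be the orthogonal projection onto the null space of $A_{B_1}^T$. Define

$$S(w)=\sum_{j\in B_1}\xi_ja_j^Tw,\qquad \mathcal W=\{w:A_{B_1}^Tw\ge0,\ S(w)\le K,\ \|w\|\le4\}.$$

The next two lemmas show that $\mathcal W$ behaves like a ball of dimension $K$ whose points have no large coordinate. Fix $\delta=L^{-30}$, and let $\mathcal D$ be the set of differences $w-w'$ of points of $\mathcal W$ with $\|w-w'\|\le\delta$.

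*Lemma 2: W.h.p. the matrix $A_{B_1}$ has the following properties. The rank of $\Pi$ is $K$. For each standard vector $h$ independent of $A_{B_1}$ there is a random variable $M_h\ge0$, with conditional mean at most $C/\sqrt{KL}$, such that*

$$|h^Tw|\le\|\Pi h\|\,\|w\|+M_hS(w)\quad\text{whenever }A_{B_1}^Tw\ge0. \tag{8}$$

*Furthermore, $\mathfrak g(\mathcal W)\le C\sqrt K$ and $\mathbb E_h\sup_{d\in\mathcal D}|h^Td|\le C\sqrt{K\delta}$.*

*Proof:* Let $\ell$ be $L$ or $1/\delta$, and put $B(\ell)=\{j\in B:\xi_j>\ell\}$. Then $K_\ell=m-|B(\ell)|\sim\omega k\ell=o(m)$. Divide $B(\ell)$ into the blocks $2^i<\xi_j/\ell\le2^{i+1}$, $i\ge0$. By (5), block $i$ has at most $C2^iK_\ell$ elements.

Let $s_0$ be a small constant. By (T1), each $a_j$ with $j\in B(\ell)$ has distance at least $s_0\sqrt{K_\ell\ell/\xi_j}$ from the span of the other columns in $B(\ell)$, except with total probability

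$$\sum_{i\ge0}C2^iK_\ell\,(Cs_02^{-i/2})^{K_\ell+1}+me^{-c_0m}=o(1).$$

These columns are then linearly independent. The dual basis $r_j$ of their span satisfies $\|r_j\|\le C\sqrt{\xi_j/(\ell K_\ell)}$. If $\Pi_\ell$ projects onto the orthogonal complement of that span, then

$$w=\Pi_\ell w+\sum_{j\in B(\ell)}(a_j^Tw)r_j . \tag{9}$$

The maximal inequality for sub-Gaussian variables, applied to each block, gives

$$\mathbb E_h\max_{j\in B(\ell)}\frac{|h^Tr_j|}{\xi_j}\le\sum_{i\ge0}\frac{C2^{-i/2}\sqrt{L+i}}{\ell\sqrt{K_\ell}}\le\frac{C\sqrt L}{\ell\sqrt{K_\ell}} .$$

For $\ell=L$ this maximum serves as $M_h$. This proves (8) and the bound on $\mathfrak g(\mathcal W)$.

For $d\in\mathcal D$ we have $\sum_{j\in B(\ell)}\xi_j|a_j^Td|\le2K$. Using (9) with $\ell=1/\delta$, we bound the last expectation in the lemma by $C\sqrt{k\delta}+CK\delta^{3/2}\sqrt{L/k}\le C\sqrt{K\delta}$. ■

On $\Omega$ we have $E_0\ge S$. Hence (8), with $h=z/\sigma$, shows that for fixed $\lambda$, w.h.p.,

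$$E_\lambda(w)\ge K/2\quad\text{for all }w\in\Omega\setminus\mathcal W\text{ with }\|w\|\le4. \tag{10}$$

Since $K/k\to\infty$, such points will not matter.

*Lemma 3: For every fixed $p$, w.h.p. all $w\in\mathcal W$ satisfy $\|w\|_\infty\le(\log n)^{-p}$.*

*Proof:* Write $M=A_{B_1}$, $\alpha=(\log n)^{-4p-4}$ and $R=(MM^T+\alpha mI)^{-1}$. For a coordinate vector $e_l$,

$$w_l=\alpha m(Re_l)^Tw+(M^TRe_l)^TM^Tw. \tag{11}$$

Let $R_j$ be formed without column $j$. The Sherman–Morrison formula and independence give, w.h.p. for all $j$ and $l$,

$$|a_j^TRe_l|\le|a_j^TR_je_l|\le C\sqrt{\log n}/(\alpha m).$$

Since $\|M^Tw\|_1\le K$ on $\mathcal W$, condition (2) makes the second term of (11) smaller than every negative power of $\log n$.

The first term is at most $4(\alpha mR_{ll})^{1/2}$ in absolute value. Let $h^T$ be row $l$ of $M$, let $M_l$ consist of the other rows, and put $Q=(M_l^TM_l+\alpha mI)^{-1}$. The Schur complement formula gives

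$$\alpha mR_{ll}=1/(1+h^TQh).$$

By interlacing, $|\operatorname{tr}Q-\operatorname{tr}R|\le(K+1)/(\alpha m)=o(1)$. Also $\|Q\|_F\le1/(\alpha\sqrt m)$. Thus (T2) yields, uniformly in $l$,

$$\alpha mR_{ll}=1/(1+\operatorname{tr}R+o(1)).$$

Averaging over $l$ gives $\alpha\operatorname{tr}R\,(1+\operatorname{tr}R)\sim1$. Therefore $\alpha mR_{ll}\le C\sqrt\alpha$ for all $l$, and the first term of (11) is at most $C\alpha^{1/4}$. ■

## 3 Comparison with Gaussian Columns

Fix a matrix $A_{B_1}$ with the properties in Lemma 2 and in Lemma 3 for $p=250$. Put $\Lambda=L^{12}$. None of the powers of $L$ below has been optimized.

*Lemma 4: Let $T\subset\mathcal W$ be nonempty and compact, and let $\psi$ be continuous on $T$. Both may depend on $A_{B_1}$. Let $\ell_j$, $j\in J$, be deterministic $2\Lambda$-Lipschitz functions, fix $\lambda\ge0$, and put*

$$U=\min_{w\in T}H(w),\qquad H(w)=\psi(w)+\sum_{j\in J}\ell_j(a_j^Tw)+\lambda z^Tw.$$

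*Define $U^G$ in the same way, with the $a_j$, $j\in J$, and $z/\sigma$ replaced by independent standard normal vectors. For fixed $\eta>0$, uniformly in $s$,*

$$\mathbb P(U\le s)\le\mathbb P(U^G\le s+\eta k)+o(1).$$

*The same holds with $U$ and $U^G$ interchanged.*

*Proof:* We make three approximations, each of which changes both minima by $o(k)$.

First, cover $T$ by $\exp(CK/\delta^2)$ balls of diameter $\delta$, using (T3) and Lemma 2. In each ball that meets $T$, keep one point of $T$ that minimizes $\psi$ there. Call the resulting finite set $T'$. By the same two results, the largest oscillation of $H-\psi$ on the part of $T$ in one ball has mean at most

$$C\big(\Lambda\sqrt K+\sigma\big)\sqrt{K\delta}=O(k/L^2).$$

We may therefore replace $T$ by $T'$.

Second, convolve each $\ell_j$ with a smooth kernel of width $\delta$. The error is $O(K\Lambda\delta)$. Afterwards $|\ell_j^{(i)}|\le d_j^{\,i}$ for $i=1,2,3$, where $d_j=C/\delta$. In Case 1, regard $\lambda z^Tw$ as a sum of linear functions of $a_j^Tw$, $j\in N_1$, with $d_j=\lambda t\xi_j=o(1)$. In Case 2, condition on $z$, which is already Gaussian. In both cases $\sum_jd_j^3\le CkL^{91}$.

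Third, take $\beta=L^{62}$ and replace the minimum by

$$\mathcal F=-\beta^{-1}\log\sum_{w\in T'}e^{-\beta H(w)}.$$

The error is at most $\beta^{-1}\log|T'|=O(k/L)$.

Write $\langle\cdot\rangle$ for the average over $T'$ with weights proportional to $e^{-\beta H}$. Let $\chi$ have three bounded derivatives, and let $\partial$ denote differentiation in the entry $a_{lj}$. Then $|\partial^i\mathcal F|\le C\beta^{i-1}d_j^{\,i}\langle|w_l|^i\rangle$ for $i\le3$. By Jensen's inequality,

$$|\partial^3\chi(\mathcal F/k)|\le Ck^{-1}\beta^2d_j^3\langle|w_l|^3\rangle. \tag{12}$$

Put $\zeta=(\log n)^{-250}$. Changing $a_{lj}$ by $v$ changes $H$ by at most $d_j\zeta|v|$. Since $2\beta d_j\zeta\le1$, it changes $\langle|w_l|^3\rangle$ by a factor of at most $e^{|v|}$.

Now let each entry being replaced have, independently, its original law with probability $q$ and the normal law otherwise. The derivative of $\mathbb E\chi(\mathcal F/k)$ in $q$ is the sum, over entries, of the effect of switching the law of that entry. Expand in the entry about zero. The terms of order at most two cancel.

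By the preceding paragraph and the sub-Gaussian tails, the remainder is at most a constant times the mean of the right side of (12) with that entry set to zero. Restoring the entry costs another constant factor, since it is independent of the rest and $\mathbb Ee^{-|a_{lj}|}\ge e^{-1}$. All the averages now refer to the same weights, and $\sum_l|w_l|^3\le16\zeta$ on $\mathcal W$. The derivative is therefore bounded by

$$Ck^{-1}\beta^2\zeta\sum_jd_j^3\le CL^{215}\zeta=o(1).$$

Integrate over $q\in[0,1]$ and take for $\chi$ a smooth step of width $\eta/3$. ■

## 4 Bounds on the Objective

Let $Z_j$, $j\in J\cup\{0\}$, and $Z_*$ be independent standard normal variables. For $\kappa>0$, $r\in[0,4]$ and $j\in J$ define

$$v_j(r)=(rZ_j-\kappa\bar x_j+\bar u_j)_+-\bar u_j .$$

We shall sum functions of $(\xi_j,rZ_j)$ whose first two moments decay like a Gaussian in $\xi_j$. By (4), (5) and Chebyshev's inequality, such a sum over $J\cap N$ equals $k$ times the integral of the mean over $\xi>0$, up to $o(k)$. Over $J\cap B$ the factor is $\omega k$. This holds uniformly in $r$ when the summands are monotone in $r$ for each sign of $Z_j$. The basic integral is

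$$\int_0^\infty\mathbb E(rZ_*-\xi)_+^2\,d\xi=2\nu r^3. \tag{13}$$

### 4.1 A Lower Bound

Call functions $\varphi_j:\Re\to[0,1]$, $j\in J$, *admissible* if two conditions hold. Their Lipschitz constants are bounded and have squares summing to $O(k)$. Also, $k^{-1}\sum_j\varphi_j(v_j(r))$ converges in probability, uniformly in $r$, to a continuous function $\Phi(r)$. The zero functions are admissible, and no others are needed until section 6. Put

$$\Psi(r,\kappa,\lambda)=\nu\Big(\frac{r^3(\kappa-\omega)}{\kappa^2}-\frac{\lambda^2\kappa}{\omega^2}\Big).$$

*Lemma 5: Fix $\kappa>0$, $\lambda\ge0$, $\tau\in[-1,1]$, a closed interval $I\subset[0,4]$ and admissible functions. Uniformly over $w\in\Omega\cap\mathcal W$ with $\|w\|\in I$,*

$$E_\lambda(w)+\tau\sum_{j\in J}\varphi_j(a_j^Tw)\ge k\min_{r\in I}\{\Psi(r,\kappa,\lambda)+\tau\Phi(r)\}-C\tau^2k-o(k).$$

*Proof:* Use Lemma 4 with $T=\{w\in\mathcal W:\|w\|\in I\}$, $\psi=S$ and

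$$\ell_j(v)=\bar x_jv+\Lambda(v+\bar u_j)_-+\tau\varphi_j(v).$$

On $\Omega$ the function $H$ equals the left side above, so it suffices to bound $U^G$ from below.

Let $G$ have the Gaussian columns indexed by $J\cup\{0\}$, where column 0 replaces $z/\sigma$. Put $\ell_0(v)=\lambda\sigma v$. By (T3) and Gaussian concentration, w.h.p. $\|G^Tw\|\le C_1\sqrt K$ on $\mathcal W$. For any $C_2$ we then have

$$U^G\ge\min_{w\in T,\ \|v\|\le C_1\sqrt K}\ \max_{\|p\|\le C_2\sqrt K}\Big\{p^T(G^Tw-v)+S(w)+\sum_j\ell_j(v_j)\Big\}.$$

By (T4) we may replace $p^TG^Tw$ by $rZ^Tp+\|p\|h^Tw$, where $r=\|w\|$. Choose $p$ in the direction of $rZ-v$, with length

$$\big(\|rZ-v\|+r\|\Pi h\|\big)/(2\kappa).$$

For large $C_2$ this choice is allowed w.h.p. Moreover $\|p\|M_h\le1$ w.h.p., so the term $S(w)$ absorbs the last term of (8). What remains is at least

$$\sum_{j\in J\cup\{0\}}\min_v\Big\{\ell_j(v)+\frac{(rZ_j-v)^2}{2\kappa}\Big\}-\frac{r^2\|\Pi h\|^2}{2\kappa}. \tag{14}$$

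Suppose first that $\tau=0$. Since $\max_j|Z_j|=O(\sqrt L)$, the minimum for $j\in J$ is attained at $v_j(r)$. Its value is

$$\frac{r^2Z_j^2-(rZ_j-\kappa\xi_j)_+^2}{2\kappa}\quad(j\in B),\qquad \frac{(rZ_j+\xi_j)_-^2}{2\kappa}\quad(j\in N).$$

The term $j=0$ is $-\kappa\lambda^2\sigma^2/2+o(k)$. Both $\sum_{j\in J\cap B}Z_j^2$ and $\|\Pi h\|^2$ equal $K+O(\sqrt K)$, so they cancel up to $o(k)$. By (6) and (13), expression (14) equals $k\Psi(r,\kappa,\lambda)+o(k)$ uniformly in $r$.

For $\tau=0$ each function minimized in (14) is strongly convex with modulus $1/\kappa$. Adding $\tau\varphi_j$ therefore adds at least $\tau\varphi_j(v_j(r))-\kappa\tau^2\operatorname{Lip}(\varphi_j)^2/2$ to its minimum. Summing over $j$ gives the general case. ■

### 4.2 A Feasible Point

The matching upper bound needs a point that satisfies all $n$ constraints exactly. We obtain it by correcting a nearly feasible point. Restricted isometries are used for a similar purpose in [1].

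*Lemma 6: W.h.p., every $q\in\Re^J$ can be written as $q=A_J^Td+q'$, where $d=\Pi d$ and both $\|d\|$ and $\|q'\|_\infty$ are at most $C\|q\|/\sqrt K$. Moreover, $\|\Pi A_J\|\le C\sqrt K$.*

*Proof:* For a fixed unit vector $p$, the vector $A_Jp$ is standard. By (T2), $\|\Pi A_Jp\|^2/K$ is within any fixed tolerance of 1, except with probability $2e^{-c_0K}$. As $|J|\le CK$, the net argument of [4] gives, w.h.p.,

$$\tfrac12\sqrt K\|p\|\le\|\Pi A_Jp\|\le2\sqrt K\|p\|$$

for all $p$ with at most $s=\lfloor c_0K\rfloor$ nonzero components. The norm bound follows by splitting $J$ into boundedly many blocks.

Split an arbitrary $p$ into blocks of size $s$, in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|p\|_1/\sqrt s$. Hence $\sqrt K\|p\|\le C(\|\Pi A_Jp\|+\|p\|_1)$, and so

$$q^Tp\le CK^{-1/2}\|q\|\,\big(\|\Pi A_Jp\|+\|p\|_1\big)\quad\text{for all }p.$$

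The right side is the support function of the compact convex set of vectors $A_J^Td+q'$ obeying the stated bounds. Thus $q$ belongs to that set. ■

*Lemma 7: W.h.p. there is a point $w^\circ\in\Omega$ with $\|w^\circ\|\le3$ and $E_1(w^\circ)\le-\nu k/\omega+o(k)$.*

*Proof:* Put $\tilde E(w)=E_1(w)+k\|w\|^2/(2L)$. Let $w^1$ minimize

$$H(w)=\tilde E(w)+\Lambda\sum_{j\in J}(a_j^Tw+\bar u_j-L^{-3})_-$$

over $T=\{w:w=\Pi w,\ \|w\|\le2\}$. On $T$ this function has the form required in Lemma 4, with $\ell_j(v)=\bar x_jv+\Lambda(v+\bar u_j-L^{-3})_-$.

*Step 1: the value of $H(w^1)$.* Consider the Gaussian version. Write each hinge as a maximum over a multiplier $\pi_j\in[0,\Lambda]$, and put $p=(\sigma,\bar x_J-\pi)$. We apply the convex part of (T4). In the auxiliary problem choose $w=-r\Pi h/\|\Pi h\|$, with fixed $r\in(1,2)$.

Take $\kappa=\omega$. Let $v_j=v_j(r)+L^{-3}$ for $j\in J$, and let $v_0=rZ_0-\omega\sigma$. Integrating as in (13), over $B$, $N$ and the index 0 in turn, we find

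$$\|rZ-v\|^2-r^2\|\Pi h\|^2=-4\nu kr^3+2\nu kr^3+2\nu k+o(k).$$

This is negative w.h.p. Hence $rZ^Tp-r\|\Pi h\|\|p\|\le v^Tp$ for every $p$. Since $v_j+\bar u_j\ge L^{-3}$, the auxiliary value is at most

$$\bar x_J^Tv_J+\sigma v_0+o(k)=\nu k(r^3-2)/\omega+o(k).$$

Let $r$ decrease to 1 and use Lemma 4. This gives $H(w^1)\le-\nu k/\omega+o(k)$.

*Step 2: the constraints in $J$.* Let $q_j=(a_j^Tw^1+\bar u_j-L^{-3})_-$. By Lemma 6 and (T2), w.h.p. $\tilde E$ is $CKL$-Lipschitz on the ball of radius 3 in the range of $\Pi$. Since $\tilde E(0)=0$, Step 1 gives $\|q\|_1\le CKL/\Lambda$.

To bound $\|q\|_\infty$, let $w^{(j)}$ be the minimizer with $\ell_j$ omitted. It is independent of $a_j$, so w.h.p. $|a_j^Tw^{(j)}|\le L$ for all $j\in J$. Strong convexity gives

$$(k/L)\|w^1-w^{(j)}\|^2\le\ell_j(a_j^Tw^{(j)})-\ell_j(a_j^Tw^1).$$

All slopes of $\ell_j$ are at most $L$. If $a_j^Tw^1<a_j^Tw^{(j)}$, it follows that

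$$a_j^T(w^{(j)}-w^1)\le L^2\|\Pi a_j\|^2/k\le CL^3.$$

Thus $\|q\|_\infty\le CL^3$, and $\|q\|^2\le\|q\|_1\|q\|_\infty\le CKL^{-8}$.

Decompose $q$ as in Lemma 6, so that $\|d\|$ and $\|q'\|_\infty$ are at most $CL^{-4}$. The margin $L^{-3}$ covers $q'$. Hence $w^1+d$ satisfies all constraints in $J$, and $\tilde E(w^1+d)\le H(w^1)+o(k)$.

*Step 3: the other constraints.* Let $w^\circ$ minimize $\tilde E$ subject to $w=\Pi w$, $\|w\|\le3$ and the constraints in $J$. By Step 2 it has the required objective value. The constraints in $B_1$ hold with equality.

For $j\in N_1$, let $w^{[j]}$ be the corresponding minimizer with the term $t\xi_ja_j$ removed from $z$. In Case 2 put $w^{[j]}=w^\circ$. In both cases $w^{[j]}$ is independent of $a_j$. In Case 1, strong convexity and (T2) give, w.h.p. for all $j\in N_1$,

$$|a_j^T(w^\circ-w^{[j]})|\le t\xi_j\|\Pi a_j\|^2L/k\le Ct\xi_j(K+\log n)L/k\le\xi_j/2 .$$

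Finally, by (5),

$$\sum_{j\in N_1}\mathbb P(a_j^Tw^{[j]}<-\xi_j/2)\le\sum_{j\in N_1}2e^{-c_0\xi_j^2}\le Cke^{-c_0L^2}\to0 .$$

Therefore $w^\circ\in\Omega$ w.h.p. ■

## 5 Sensitivity and Growth at the Optimal Vertex

*Theorem 1:*

*(a) Let $\rho=\gamma(\omega t)^{2/3}$ satisfy (2). Then*

$$\|y_t\|\sim\gamma(\omega t)^{2/3},\qquad b^Ty_t\sim\Gamma\rho^3\sim\tfrac12m\mu t^2 .$$

*(b) Let $\rho=\gamma\omega\varepsilon^{2/3}$ satisfy (2), and replace $b$ in $[\mathbf D]$ by $b+\varepsilon\sqrt{m\mu}\,g$, with $g$ an independent standard normal vector. W.h.p. the new problem has an optimal solution. Uniformly over its optimal solutions $y$,*

$$\|y\|\sim\gamma\omega\varepsilon^{2/3},\qquad b^Ty\sim\Gamma\rho^3 .$$

*Proof:* For all $r$,

$$\Psi(r,\omega,\lambda)=-\nu\lambda^2/\omega,\qquad \partial_\kappa\Psi(r,\omega,1)=\nu(r^3-1)/\omega^2 .$$

Fix $\eta\in(0,1)$. For $\kappa$ slightly below $\omega$, the function $\Psi(\cdot,\kappa,1)$ is decreasing and exceeds $-\nu/\omega$ at $1-\eta$. For $\kappa$ slightly above $\omega$, it is increasing and exceeds $-\nu/\omega$ at $1+\eta$.

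Apply Lemma 5 on $[0,1-\eta]$ and on $[1+\eta,4]$, and use (10). For some constant $c_0>0$, w.h.p. every $w\in\Omega$ with norm in either interval satisfies

$$E_1(w)\ge-\nu k/\omega+c_0k .$$

By (7) and Lemma 7, such points have $D(\rho w)>D(\rho w^\circ)$. The same holds when $\|w\|>4$, by convexity, since the segment from $w^\circ$ to $w$ crosses the sphere of radius 4. Thus $D$ attains its minimum on $Y$, and every minimizer $\rho w$ satisfies

$$\|w\|=1+o(1),\qquad w\in\mathcal W,\qquad E_1(w)\le-\nu k/\omega+o(k). \tag{15}$$

Lemma 5 with $\kappa=\omega$ also gives $E_\lambda(w)\ge-\nu\lambda^2k/\omega-o(k)$ for each fixed $\lambda$. In particular, the last relation in (15) is an equality. Subtracting it, we get

$$(\lambda-1)z^Tw\ge-\nu(\lambda^2-1)k/\omega-o(k).$$

Let $\lambda$ tend to 1 from both sides. Then $z^Tw\sim-2\nu k/\omega$, so $E_0(w)\sim\nu k/\omega$. Finally, $b^Ty=\rho^2E_0(w)$ and $\nu k\rho^2/\omega=\Gamma\rho^3$. ■

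*Theorem 2: If $\rho$ satisfies (2), then*

$$\big(\tfrac14-o(1)\big)\Gamma\rho^3\le\min\{b^Ty:y\in Y,\ \|y\|\ge\rho\}\le(1+o(1))\Gamma\rho^3 .$$

*Proof:* Use Lemma 5 with $\lambda=0$, $\kappa=2\omega$ and $I=\{1\}$, together with (10). Since $\Psi(1,2\omega,0)=\nu/(4\omega)$, this gives the lower bound for $\|y\|=\rho$. A longer feasible vector can be scaled to that length without losing feasibility or increasing $b^Ty$.

For the upper bound, apply Theorem 1 with $(1+\eta)\rho$ in place of $\rho$, and let $\eta$ decrease to 0. ■

Consequently, no dual feasible point whose objective value is as good as that of $y_t$ is more than $4^{1/3}+o(1)$ times as far from the solution. For Gaussian matrices the growth law passes to $[\mathbf P]$.

*Corollary 1: Suppose that $A$ is Gaussian and $\rho$ satisfies (2). W.h.p., the least value of $c^Tx$ over points feasible in $[\mathbf P]$ with $\|x-x^*\|\ge\rho\sqrt n$ lies between $c_0n\rho^3$ and $Cn\rho^3$.*

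*Proof:* The null space of $A$ has the law of the range of $\tilde A^T$, where $\tilde A$ is a Gaussian $(n-m)\times n$ matrix. The substitution $x=x^*+\tilde A^Ty$ turns $[\mathbf P]$ into a problem of the form $[\mathbf D]$, with $x^*$ and $u^*$ interchanged. All singular values of $\tilde A$ have order $\sqrt n$ w.h.p., so Theorem 2 applies. ■

*Example 1:* Let $n=2m$, and let the planted values be absolute values of standard normal variables. Then $\gamma=(3\pi/2)^{1/3}\approx1.68$. For $t=n^{-s}$ with any fixed $0<s<3/2$, we obtain $\|y_t\|\sim\gamma t^{2/3}$. The answer is the same for Gaussian entries and for random signs.

## 6 Binary Vectors and Primal Minimizers

### 6.1 Counting the Exchanged Columns

*Lemma 8: In either case of section 2.1, let $y$ minimize $D$ on $Y$, and put $u=A^Ty+c$. For fixed $0\le s_1<s_2<\infty$,*

$$\#\{j\in B:s_1<\xi_j\le s_2,\ u_j>0\}\ge\omega k\int_{s_1}^{s_2}\mathbb P(Z_*>\omega\xi)\,d\xi-o(k), \tag{16}$$

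$$\#\{j\in N:u_j=0\}\le k/\sqrt{2\pi}+o(k). \tag{17}$$

*W.h.p., for every $s=2^iL$ with $i\ge0$, at most $k/\sqrt s$ indices $j\in N$ have $u_j=0$ and $s<\xi_j\le2s$.*

*Proof:* Put $w=y/\rho$. Apply Lemma 5 with $\kappa=\omega$, $\lambda=1$ and a short interval around 1, and use (15). Shrinking the interval, and then letting $\tau$ tend to zero from both sides, gives

$$k^{-1}\sum_{j\in J}\varphi_j(a_j^Tw)\to\Phi(1)$$

for any admissible functions.

For (16), take $\varphi_j(v)=\min(v_+/\eta,1)$ for $j\in B$ with $s_1<\xi_j\le s_2$, and zero otherwise. Then let $\eta$ decrease to 0.

Next take, for $j\in J\cap N$ and $\eta<1/2$,

$$\varphi_j(v)=\Big(1-\frac{(v+\xi_j)_+}{\eta(1+\xi_j)}\Big)_+ .$$

These functions are admissible by (5), and they equal 1 at tight constraints. As $\eta$ decreases to 0, $\Phi(1)$ tends to $\int_0^\infty\mathbb P(Z_*<-\xi)\,d\xi=1/\sqrt{2\pi}$. This bounds the contribution of $J$ to (17).

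In the block $I=\{j\in N:s<\xi_j\le2s\}$, the number of tight constraints is at most $\|A_I^Tw\|^2/s^2$. By (T3) and Lemma 2, $\mathbb E\sup_{\mathcal W}\|A_I^Tw\|\le C\sqrt{ks}$. The number therefore exceeds $k/\sqrt s$ with probability at most $Cs^{-1/4}$. Summing over $s=2^iL$ proves the last assertion. It also shows that $N_1$ contributes $o(k)$ to (17). ■

*Theorem 3: In the setting of Theorem 1(b), every optimal basis $B'$ of the perturbed problem satisfies*

$$|B'\setminus B|\sim f_0(n-m)\rho/\sqrt{2\pi}.$$

*In the setting of Theorem 1(a), at least $(1-o(1))f_0(n-m)\rho/\sqrt{2\pi}$ basic variables are negative in every minimizer $x_t$.*

*Proof:* Take $s_1=0$ and $s_2$ large in (16). At least $k/\sqrt{2\pi}-o(k)$ indices $j\in B$ then have $u_j>0$. By Lemma 1 this proves the second statement. In Case 2 these indices lie in $B\setminus B'$, while every index of $B'\setminus B$ is counted in (17). The two sets have the same size. ■

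### 6.2 The Primal Error

*Theorem 4: Suppose that the law of the entries of $A$ is symmetric and that $\rho=\gamma(\omega t)^{2/3}$ satisfies (2). Let $x_t$ be the minimizer of $F(\cdot,t)$ nearest to $x^*$. For each fixed $j\in B$, under the joint law of all the data,*

$$\frac{\omega}{\rho}\big((x_t)_j-x_j^*\big)\ \text{ converges in distribution to }N(0,1).$$

*Proof:* Write $x=x_t$, $Q=\{j\in J\cap B:x_j\le0\}$ and $P=\{j\in N:x_j>0\}$. We first show that

$$|Q|\le|P|+o(k). \tag{18}$$

Fix $\eta\in(0,1)$, put $d=\lceil\eta k\rceil$, and suppose that some $Q'\subset Q$ has $|P|+d$ elements. The constraints in $P$ are tight. By Lemma 8, w.h.p. $|P|\le k$ and $P\cap N_1$ belongs to a deterministic family of at most

$$\exp\Big(\sum_{s=2^iL}Cks^{-1/2}\log s\Big)=e^{o(k)}$$

sets. Since $|J|\le CkL$, there are at most $\exp(Ck\log L)$ pairs $(Q',P)$ to consider.

The set $(B\setminus Q')\cup P$ has $m-d$ elements and contains the support of $x_+$. Let $\Pi'$ be an orthogonal projection of rank $d$ that annihilates these columns and is determined by them. Lemma 1 gives $\Pi'\nabla D(y_t)=0$. Hence, w.h.p.,

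$$\|\Pi'(A\bar x+tA\bar u)\|\le Ctn\le Ck\sqrt\rho. \tag{19}$$

For a fixed pair $(Q',P)$, condition on the columns outside $N_1\setminus P$. The random part of $A\bar x+tA\bar u$ is then $t\sum_{j\in N_1\setminus P}\xi_ja_j$. Its coefficients are at most $C\sqrt{\rho\log n}$, and its coordinates are independent with variance of order $k$. By the Berry–Esseen theorem, each coordinate lies in a given interval of length $C\sqrt{k\rho/\eta}$ with probability at most $C_\eta\sqrt{\rho\log n}$.

We now use the following result of [15]. If independent coordinates each lie in any interval of radius $s$ with probability at most $p$, then their orthogonal projection onto a $d$-dimensional subspace lies in any ball of radius $s\sqrt d$ with probability at most $(Cp)^d$. Thus the bound $Ck\sqrt\rho$ in (19) holds for the fixed pair with probability at most $(C_\eta\sqrt{\rho\log n})^d$. By (2), $\log(1/\rho)/\log\log n\to\infty$. A union bound proves (18).

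By (17) and (18), $|Q|\le k/\sqrt{2\pi}+o(k)$. The lower bounds (16) apply to $Q$, and over the whole half-line they add up to $k/\sqrt{2\pi}$. Each of them must therefore be attained:

$$k^{-1}\#\{j\in B:s_1<\xi_j\le s_2,\ x_j\le0\}\to\omega\int_{s_1}^{s_2}\mathbb P(Z_*>\omega\xi)\,d\xi. \tag{20}$$

Now stop conditioning on the planted values. The count in (20) is bounded by a binomial variable with second moment $O(k^2)$, so (20) also holds in expectation.

Delete the term $\frac12(x_1)_-^2$ from $F$. The resulting convex piecewise quadratic function is bounded below, and so attains its minimum. Let $x^*+\Delta$ be its minimizer nearest to $x^*$. As a function of $x-x^*$ it does not involve $x_1^*$. Hence $\Delta$ is independent of $x_1^*$.

The two functions agree where $x_1\ge0$. By convexity, $(x_t)_1>0$ if and only if $x_1^*+\Delta_1>0$, and in that case $x_t=x^*+\Delta$. Since the basic indices are exchangeable, the expected count in (20) is

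$$m\int_{s_1}^{s_2}\rho f(\rho\xi)\,\mathbb P(\Delta_1\le-\rho\xi)\,d\xi .$$

Here $m\rho f(\rho\xi)\sim\omega k$. As $s_1$ and $s_2$ are arbitrary, monotonicity gives

$$\mathbb P(\Delta_1\le-\rho\xi)\to\mathbb P(Z_*>\omega\xi)\quad\text{for every }\xi>0.$$

Replacing $a_1$ by $-a_1$ reverses the sign of $\Delta_1$, so its law is symmetric. Thus $\omega\Delta_1/\rho$ converges to $N(0,1)$. Finally, $x_1^*+\Delta_1>0$ w.h.p., because $\rho\to0$. ■

### 6.3 The Threshold

Let $t_0$ be the supremum of the values $t$ such that the binary vector of the minimizers is constant on $(0,t]$.

*Theorem 5: Both $n^{3/2}t_0$ and its reciprocal are bounded in probability.*

*Proof:* W.h.p. $A_B$ is nonsingular. By Lemma 1, the binary vector then marks exactly $N$ if and only if $y_t=0$. This in turn holds if and only if

$$x_B^*+tA_B^{-1}A_Nu_N^*\ge0. \tag{21}$$

Thus $t_0$ is the supremum of the values satisfying (21). If $n^{3/2}t\to\infty$ slowly, Theorem 1 gives $y_t\ne0$ w.h.p. Hence $n^{3/2}t_0=O(1)$.

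For the other bound, delete two columns from $A_B$. Let $d_j$ be the distance of each remaining column from the span of the other remaining ones. Interlacing of singular values gives

$$\|A_B^{-1}\|_F^2\le2\|A_B^{-1}\|^2+\sum_jd_j^{-2}.$$

By (T1) with $d=3$, w.h.p. all $d_j\ge1/m$, and $\mathbb E[d_j^{-2};\,d_j\ge1/m]\le C$. Together with the second part of (T1), this gives $\|A_B^{-1}\|_F^2=O(m)$. Therefore $\|A_B^{-1}A_Nu_N^*\|_1=O(n^{3/2})$.

Given $A$ and $u^*$, the probability that (21) fails is at most $t\sup f$ times this norm. So (21) holds w.h.p. whenever $t=o(n^{-3/2})$. ■

## 7 Conclusions

In the planted sub-Gaussian model, the last linear piece of the penalty path, on which the characterization in [12] rests, extends to a parameter value of order $n^{-3/2}$. Beyond it, throughout the range (2), the dual error follows a two-thirds power law whose constant does not depend on the law of the matrix entries. The same power governs Gaussian perturbations of the right-hand side, and the dual objective grows cubically at these distances. The following questions are not settled here:

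- The exact constant in Theorem 2, which we determine only within a factor of four.
- The primal growth law of Corollary 1 for non-Gaussian matrices.
- The corresponding results for models without a planted solution.
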